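# Online Query Pricing with an Unknown Time Discount and Hidden Buyer Coalitions

Claude

*Autonomous unpublished manuscript*

***Abstract*—A broker who sells queries on aging data must lower its prices when buyers refuse them. Buyers who return can exploit this by pretending that the data have gone stale. We study this problem for noiseless linear valuations in $n$ features, scaled by an unknown non-increasing discount. Buyers are anonymous and fully patient, and they form hidden coalitions that each control at most $m$ of the $T$ rounds. Up to $m$ further rounds may belong to irrational buyers. We assume that the broker knows $m$ and commits to its mechanism, and that a coalition's decisions are hidden from the others unless the broker publishes them. We give a posted-price mechanism, Thrift, whose expected regret against the sum of all valuations is $\tilde O(n\sqrt{mT}+n^3m)$ in *every* Nash equilibrium. It uses $\tilde O(n^2)$ arithmetic operations per round. We also prove a lower bound of $\Omega(\sqrt{mT})$ for all mechanisms, even with one feature and known identities. For fixed $n$, the rate is therefore optimal in $m$ and $T$ up to logarithmic factors. With a known discount, our bound improves to $\tilde O(n\sqrt T+n^3m)$.**

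***Index Terms*—data pricing, online pricing, strategic buyers, collusion, ellipsoid**

## I. Introduction

Online data markets sell answers to queries at posted prices, and these answers lose value as the data age. Fu et al. [1] model this by giving a query with features $x_t$ the valuation $d(t)\,x_t^\top\theta^*$. The broker knows neither the market value $\theta^*$ nor the non-increasing discount $d$, and it sees only whether each price is accepted. Their analysis assumes that each buyer accepts exactly when the price is at most her valuation. They leave open how to handle buyers who refuse acceptable prices in order to mislead the broker.

Such refusals can be profitable. Suppose that every buyer values the same query at $1$, and that the broker runs bisection on $[0,1]$. A firm with three accounts arrives in the first round and in the last two. If it refuses the first price of $1/2$, all later prices stay below $1/2$. The firm roughly doubles its utility, and the broker loses at least $T/2$. The first account looks irrational only because its partners are hidden.

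We therefore ask how much of the total valuation a broker can collect when the discount is unknown and the buyers belong to hidden coalitions. There are two challenges.

The first is that feigned decay looks like real decay. The broker must keep reacting to refusals throughout the horizon. It cannot exclude anonymous buyers, and it cannot wait until patient buyers stop caring about the future.

The second is that the obvious remedy is too slow. Suppose the broker learns from each decision only with probability $\kappa$. A coalition with $m$ rounds has up to $m$ at stake, so accuracy $\varepsilon$ appears to need $\kappa\approx\varepsilon/m$. Following $1/\varepsilon$ drops in value then costs about $m/\varepsilon^2+\varepsilon T$, which is at best $m^{1/3}T^{2/3}$. If prices were already accurate, the stake would be only $m\varepsilon$, and $\kappa\approx1/m$ would suffice. But accurate prices require honest buyers, so this reasoning is circular. It does not exclude an equilibrium in which large lies and low prices sustain each other.

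In this paper, we propose a mechanism, Thrift, that breaks the circle. It caps the buyer's expected surplus in every round, including exploration rounds. A cap of $2^{-i}$ limits the lies that can occur in equilibrium, and that limit is enough to certify a cap of $2^{-i-1}$. The argument starts from the trivial cap of $1$, so it covers all equilibria. It relies on a property of time-discounting data: a valid upper bound on a valuation never expires.

Our contributions are as follows. They concern the model of Section III, in which valuations are noiseless, the broker knows $m$ and commits, and decisions are private to each coalition.

- We prove that Thrift has expected regret $\tilde O(n\sqrt{mT}+n^3m)$ in every Nash equilibrium, even if up to $m$ rounds are played irrationally (Theorem 3).
- We prove that every mechanism has regret $\Omega(\sqrt{mT})$ in some market (Theorem 4). For fixed dimension and norm bound, and with rational buyers, sublinear regret is possible exactly when $m=o(T)$ (Corollary 2).
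- We show that a known discount allows regret $\tilde O(n\sqrt T+n^3m)$ (Corollary 1). The product $\sqrt{mT}$ thus comes from the interaction of unknown decay with collusion.

Our bounds do not match in $n$.

Section II reviews related work, and Section III states the problem. Section IV outlines Thrift, and Section V specifies it. Section VI contains the proofs, and Section VII concludes.

**TABLE I. Symbols and Description**

| Notation | Description |
|---|---|
| $x_t,v_t,p_t,f_t$ | query feature, valuation, price and decision in round $t$ |
| $\theta^*,d(t)$ | market value and discount function |
| $o_t,m$ | owner of round $t$, and bound on the rounds per coalition |
| $\varepsilon,z,M$ | accuracy, tolerance and update bound of a tracker |
| $J,k$ | number of scales, and number of trackers per cell |
| $r_t,\kappa_r$ | row used in round $t$, and recording probability of row $r$ |
| $\Lambda$ | $\ln(3nRT)$, where $R$ bounds the norm of $\theta^*$; $\tilde O$ hides powers of $\Lambda$ |

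## II. Related Work

Work on *online query and feature-based pricing* usually assumes truthful buyers and a fixed market value. Cohen et al. [2] use the ellipsoid method, with shallow cuts [3] to absorb small errors. Niu et al. [4] apply this approach to data markets, and Liu et al. [5] obtain regret $O(n\log\log T+n\log n)$. Fu et al. [1] add the unknown discount. Their stated bound is of order $T^{7/8}$, up to logarithms, at the best discretization.

Work on *changing valuations* includes pricing a single product under unknown discounts [6], [7] and tracking a moving value [8]. Feng and Rezaeimoghadam [9] allow features and any drift of known total variation $V$. They obtain regret $O((n^2+n^{3/2}\sqrt{TV})\log^2T)$ with truthful buyers. They treat general drift, which we do not. For time discounts, our leading term has a smaller power of $n$ and also covers strategic buyers.

Work on *strategic buyers* often assumes that they discount future utility [10]–[13]. Amin et al. [10] show that a single fully patient buyer forces linear regret. Liu et al. [14] use differential privacy to limit the influence of recurring bidders. Closest to our incentive analysis are Huh and Kandasamy [15], who learn from a random subset of rounds and bound regret in all Nash equilibria. They allow arbitrary valuations, use sealed bids and discounted utilities, and compete with the best fixed affine policy. We observe only decisions and compete with the full, decaying valuation.

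Several ingredients of Thrift come from earlier work. Sparse recording is from [15]. Ellipsoids at several tolerances appear in [9], and ellipsoidal cones serve as knowledge sets in [16]. Our trackers are a one-sided version of learners that "know what they know" [17], and our induction is in the spirit of iterated dominance in implementation theory [18]. The new elements are the per-round surplus cap, the array of trackers that tightens it in equilibrium, and a truncated cone that stays valid under arbitrary decay.

## III. Problem Formulation

In this section, we describe the valuations, the buyers and the broker's objective.

*Definition 1:* (**The query valuation model** [1]). The query of round $t$ has a feature vector $x_t\in\mathbb R^n$ and valuation
$$v_t=d(t)\,x_t^\top\theta^*,$$
where $1\ge d(1)\ge\dots\ge d(T)\ge0$. We assume $\|x_t\|\le1$, $\|\theta^*\|\le R$ with $R\ge1$, and $0\le x_t^\top\theta^*\le1$.

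**The data broker.** The broker knows $n$, $R$, $T$ and an integer $m$ with $1\le m\le T$. It commits to a randomized mechanism. In round $t$ it sees $x_t$, posts $p_t\in[0,1]$, and receives a decision $f_t\in\{0,1\}$, where $1$ means purchase. It may publish messages before and after the decision. The queries, prices and messages form the *public transcript*.

**The data buyers.** There are finitely many coalitions. Each round has an owner $o_t$, hidden from the broker, which chooses $f_t$. On every play, each coalition owns at most $m$ rounds. A returning buyer and a firm with many accounts are both examples. A *rational* coalition $o$ maximizes the expectation of
$$\sum_{t:\,o_t=o}f_t(v_t-p_t).$$
One coalition may be *irrational* and follow an arbitrary strategy.

**The market.** A market specifies a finitely supported random variable $\omega$, which determines $\theta^*$ and $d$. At the start of round $t$, the query, the owner and a private signal for each coalition are determined by $\omega$ and the public transcript so far. The owner's signal reveals its ownership and $v_t$. Signals may reveal more, including all of $\omega$.

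Each coalition observes and remembers its signals, its own decisions and the public transcript. It does not observe the unpublished decisions of other coalitions. An *equilibrium* is a strategy profile in which every rational coalition plays a best response.

*Definition 2:* (**The cumulative regret**). For a mechanism, a market and a strategy profile,
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T(v_t-p_tf_t).$$

*Definition 3:* (**Problem statement**). Find a mechanism that minimizes the largest value of $\mathrm{Reg}(T)$ over all markets and all their equilibria.

Thrift tosses at most two coins per round, so it induces a finite game. By Nash's theorem, an equilibrium exists for every market and every strategy of the irrational coalition.

## IV. Solution Overview

Thrift has three modules.

The *knowledge cone update* module maintains upper bounds on valuations. Each of its instances, called a tracker, keeps a cone with its apex at the origin. Decay moves the market value toward the apex, so decay alone never invalidates a tracker.

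The *surplus rationing* module runs trackers of many accuracies in a triangular array. If a query is poorly understood, a low price could give the buyer a large surplus. The module therefore offers that price only with a small probability, and otherwise posts the price $1$.

The *sparse recording* module tosses a coin after the buyer has decided. The decision is published and used only if the toss succeeds. Otherwise it has no effect on the broker's state or on the information of other coalitions.

## V. Online Query Pricing Mechanism

### A. Knowledge Cone Update

We first state what the other modules need from a tracker.

*Definition 4:* (**Tracker**). A tracker is a deterministic procedure whose state changes only through updates, at most one per round. Given $x_t$, it returns a quote $q\le1$ and declares itself *sure* or *unsure*.

- If $q>0$, it may receive a *down-update*. This update is *valid* if $v_t\le q+z$.
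- If it is unsure, it may receive an *up-update*. This update is *valid* if $v_t\ge q-z$.

It is an $(\varepsilon,z,M)$*-tracker* if, as long as all its updates have been valid, it has received at most $M$ updates and $v_t\le q+\varepsilon$ whenever it is sure.

Our tracker stores an invertible matrix $G\in\mathbb R^{(n+1)\times(n+1)}$. Its knowledge set is $GK$, where
$$K=\{(s,y)\in\mathbb R\times\mathbb R^n:\ \|y\|\le s\le1\}.$$
For $\varepsilon\in(0,1]$, set
$$z=\frac{\varepsilon}{128n},\quad \eta=\frac z3,\quad \tau=\min\Big\{\frac\varepsilon8,\frac1{16n}\Big\},\quad \alpha=1+\frac\tau{16n},\quad \nu=\sqrt{\alpha^2-\tau^2},$$
$$\beta=\frac1{4n},\quad \lambda=\frac1{2n},\quad c=\frac{\lambda(1-\beta)}{2(1+\lambda)},\quad \varrho=\sqrt{1+\frac3{16n^2}}.$$
For a unit vector $e$, write $y=y_ee+y_\perp$ with $y_\perp\perp e$. Define the linear maps
$$U_e(s,y)=\Big(s,\ \Big(cs+\frac{\varrho\,y_e}{\sqrt{1+\lambda}}\Big)e+\varrho\,y_\perp\Big),$$
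$$L_e(s,y)=\big(\alpha s+\tau y_e,\ (\tau s+\alpha y_e)e+\nu y_\perp\big).$$
The map $U_e$ performs a shallow cut on the cross-section of the cone. The map $L_e^{-1}$ lowers and tilts its lid. Both fix the apex.

**Algorithm 1: Cone tracker**

1. Initialize $G=\mathrm{diag}(1,R+1,\dots,R+1)$.
2. Given $x$, compute $(\mu,a)=G^\top(\eta,x)\in\mathbb R\times\mathbb R^n$ and $w=\|a\|$.
3. If $w\le\varepsilon/4$, be sure and quote $q=\min\{\mu+w,1\}-\varepsilon$. On a down-update, set $G\leftarrow(1-\varepsilon/4)G$.
4. If $w>\varepsilon/4$, be unsure and quote $q=\min\{\mu-w/(8n),1\}$. Let $e=a/w$. On an up-update with $q<1$, set $G\leftarrow GU_e$. On any other update, set $G\leftarrow GL_e^{-1}$.

### B. Surplus Rationing

Fix integers $J,k\ge1$ and a number $C\ge1$. For every pair $(r,j)$ with $r\ge0$, $j\ge1$ and $r+j\le J$, Thrift keeps a *cell* of $k$ copies of a $(2^{-j},2^{-j}/C,M_j)$-tracker. For Algorithm 1, $C=128n$.

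We call $r$ the *row* of the cell and $r+j$ its *stage*. Row $J$ is empty. A tracker that has received $M_j+1$ updates is retired: from then on it is sure and quotes $0$, so it receives no more updates.

In each round, Thrift uses the first row $r$ in which all trackers are sure, and it makes an offer with probability $2^{-r}$. A correct tracker in cell $(r,j)$ then limits the expected surplus to $2^{-(r+j)}$. This limit depends only on the stage.

### C. Sparse Recording

A decision on an offer from row $r$ is recorded with probability
$$\kappa_r=\min\Big\{1,\frac{2^r}{8Cm}\Big\}.$$
A round that uses row $r$ is therefore recorded with overall probability
$$\pi_r=2^{-r}\kappa_r=\frac1{\max\{2^r,\,8Cm\}}.\tag{1}$$
Each recorded decision updates at most one tracker.

### D. The Complete Mechanism

**Algorithm 2: Query pricing mechanism Thrift, round $t$**

1. Pass $x_t$ to all trackers. Let $r_t\in\{0,\dots,J\}$ be the first row that contains no unsure tracker.
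2. If $r_t\ge1$, choose an unsure tracker in row $r_t-1$ as the *target*. The *active* trackers are those of row $r_t$, together with the target if there is one.
3. Let $\hat p_t$ be the maximum of $0$ and all active quotes.
4. With probability $2^{-r_t}$, declare the round *open* and post $p_t=\hat p_t$. Otherwise post $p_t=1$. Publish $r_t$ and whether the round is open.
5. Receive $f_t$. If the round is open, declare it *recorded* with probability $\kappa_{r_t}$. Publish whether it is recorded.
6. If it is recorded, publish $f_t$ and update as follows.
   - If $f_t=0$ and $p_t>0$, give a down-update to one active tracker whose quote is $p_t$.
   - Otherwise, give an up-update to the target, if there is one.

Ties are broken by a fixed rule. Each map in Algorithm 1 differs from a multiple of the identity by rank at most two. A round therefore takes $O(kJ^2n^2)$ arithmetic operations, counting square roots.

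## VI. Theoretical Analysis

In this section, we analyze a single tracker and then the equilibria of Thrift. We combine the two analyses into a regret upper bound, and we finish with the lower bound.

### A. Guarantee of the Cone Tracker

*Lemma 1:* (**Cone updates**). Let $(s,y)\in K$ and let $e$ be a unit vector.

(a) If $y_e\ge-\beta s$, then $(s,y)\in U_eK$.

(b) If $\alpha s+\tau y_e\le1$, then $(s,y)\in L_e^{-1}K$.

(c) We have $\det U_e\le\exp(-\frac3{32n})$. The determinants of $U_e$, $L_e^{-1}$ and $(1-\varepsilon/4)I$ all lie in $(0,\exp(-\tau/64)]$.

*Proof.* (a) The case $s=0$ is trivial, so let $u=y/s$. Since $-\beta\le u_e\le1$,
$$\|u\|^2-\lambda(1-u_e)(u_e+\beta)\le1.$$
Completing the square gives
$$\|u_\perp\|^2+(1+\lambda)(u_e-c)^2\le1+\lambda\beta+\lambda^2/4=\varrho^2.$$
This says that $U_e^{-1}(s,y)\in K$.

(b) Let $(s',y')=L_e(s,y)$. Then $s'\le1$ by assumption, and $s'\ge(\alpha-\tau)s\ge0$. Moreover, $s'^2-\|y'\|^2=\nu^2(s^2-\|y\|^2)\ge0$. Hence $(s',y')\in K$.

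(c) As $\lambda\le1/2$, we have $\ln(1+\lambda)\ge3\lambda/4$. Thus
$$2\ln\det U_e=n\ln\varrho^2-\ln(1+\lambda)\le\frac3{16n}-\frac3{8n}=-\frac3{16n}.$$
Next, $\nu^2\ge1+\frac\tau{8n}-\tau^2\ge1+\frac\tau{16n}$, so
$$\ln\det L_e=\frac{n+1}2\ln\nu^2\ge\frac{n+1}2\cdot\frac\tau{32n}\ge\frac\tau{64}.$$
Finally, both $3/(32n)$ and $\varepsilon/4$ exceed $\tau/64$. □

*Theorem 1:* (**Tracking an unknown discount**). Under Definition 1, Algorithm 1 is an $(\varepsilon,\varepsilon/(128n),M)$-tracker with
$$M=O\Big(\Big(\frac n\varepsilon+n^2\Big)\ln\frac{2nR}\varepsilon\Big).$$

*Proof.* Let $\bar d(t)=\max\{d(t),\eta\}$. Fix any $\theta$ with $\|\theta-\theta^*\|\le\eta$, and put
$$\phi_t=\bar d(t)\,(1,\theta),\qquad \bar v_t=(\eta,x_t)^\top\phi_t.$$
Since $x_t^\top\theta^*\le\eta+x_t^\top\theta\le x_t^\top\theta^*+2\eta$, we have
$$0\le v_t\le\bar v_t\le v_t+z.\tag{2}$$

We show that $\phi_t\in GK$ as long as all updates are valid. This holds initially. The passage of time preserves it, because $\phi_{t+1}$ lies between $0$ and $\phi_t$.

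Consider round $t$, and write $\phi_t=G(s,y)$ with $(s,y)\in K$. Here $s>0$, since $\phi_t\ne0$. As $\bar v_t=s\mu+a^\top y$ is nonnegative and $s\le1$,
$$v_t\le\bar v_t\le\mu+a^\top y/s\le\mu+w.\tag{3}$$
Together with $v_t\le1$, this gives $v_t\le q+\varepsilon$ whenever the tracker is sure. There are three kinds of update to check.

*A down-update when sure.* Validity and (2) give
$$s(\mu-w)\le\bar v_t\le q+2z\le q+\varepsilon/4.$$
Also $\mu-w\ge q+\varepsilon/2$ and $0<q+\varepsilon/2\le1$. Hence $s\le1-\varepsilon/4$, so $\phi_t\in(1-\varepsilon/4)GK$.

*An up-update when unsure, with $q<1$.* Here $z\le w/(32n)$. Validity and (3) give
$$\mu+wy_e/s\ge q-z\ge\mu-\frac{5w}{32n}.$$
Thus $y_e\ge-\beta s$, and Lemma 1(a) applies.

*Any other update when unsure.* This is either a valid down-update or an update with $q=1$. In both cases $q>0$ and $v_t\le q+z$. Put $b=q+2z\in(0,2]$. Then
$$s\mu+wy_e\le b\qquad\text{and}\qquad\mu\ge q+\frac w{8n}\ge b+\frac w{16n}.$$
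Since $b/w\le8/\varepsilon\le1/\tau$, it follows that
$$\frac s{16n}+y_e\le\frac bw(1-s)\le\frac{1-s}\tau.$$
This is the condition of Lemma 1(b).

The invariant is proved. The matrix $G$ does not depend on our choice of $\theta$, so $GK$ always contains
$$\{\sigma(1,\theta):\ 0\le\sigma\le\eta,\ \|\theta-\theta^*\|\le\eta\}.$$
This set has volume $\eta^{2n+1}\mathrm{vol}(K)$, so $\det G\ge\eta^{2n+1}$. Initially $\det G=(R+1)^n$. By Lemma 1(c), the number of updates is at most $\frac{64}\tau(2n+1)\ln\frac{R+1}\eta$. □

### B. Equilibrium Analysis

Fix a market and an equilibrium of Thrift. View each strategy as a deterministic function of the coalition's observations and a private random seed. Let $\mathcal F_t$ be generated by $\omega$, all seeds, and the broker's coins before round $t$. It determines $x_t$, $o_t$, $v_t$, $r_t$ and $\hat p_t$.

A cell is *intact* while at least one of its trackers has received no invalid update. Let $F_i$ be the event that some cell of stage at most $i$ ever ceases to be intact. There is no cell of stage $0$, so $F_0=\emptyset$.

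*Lemma 2:* (**Surplus cap**). Let $0\le i\le J$. If all cells of stage at most $i$ are intact at the start of round $t$, then
$$\mathbb E[(v_t-p_t)^+\mid\mathcal F_t]\le2^{-i}.$$

*Proof.* The expectation equals $2^{-r_t}(v_t-\hat p_t)^+$, which settles the case $r_t\ge i$. Otherwise, the cell $(r_t,i-r_t)$ contains a tracker that is active, sure, and free of invalid updates. Hence $\hat p_t\ge v_t-2^{-(i-r_t)}$. □

Define the *size of the lie* in round $t$ as the utility that the owner gives up in that round:
$$\ell_t=(v_t-p_t)^+-f_t(v_t-p_t).$$
Let $A_{t,i}$ be the event that round $t$ is open, its owner is rational, and $\ell_t>2m\kappa_{r_t}2^{-i}$.

*Lemma 3:* (**A surplus cap limits lies**). For all $t$ and $0\le i\le J$,
$$\Pr[A_{t,i}]\le8Cm\,2^i\,\Pr[F_i].$$

*Proof.* Fix a rational coalition $o$, and let $A=A_{t,i}\cap\{o_t=o\}$. The coalition knows $v_t$, $p_t$, $r_t$, whether the round is open, and its intended decision. It can therefore recognize $A$ before it acts.

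Consider the following deviation. On $A$, the coalition takes the opposite decision in round $t$. If that round is then recorded, it refuses every later price. If not, it continues its equilibrium strategy as though it had taken the intended decision. Outside $A$, it changes nothing.

Couple the two plays by using the same $\omega$, seeds and coins. Let $Z$ indicate that round $t$ is recorded, and let $W$ be the utility of $o$ after round $t$ in the equilibrium play. When $Z=0$, the two plays have the same public transcript, signals and later decisions. The deviation therefore changes the utility of $o$ by exactly $\mathbb 1_A(\ell_t-ZW)$. The equilibrium condition gives
$$\mathbb E[\mathbb 1_A\ell_t]\le\mathbb E[\mathbb 1_AZW].\tag{4}$$

Now $W\le\sum_{t'>t}\mathbb 1\{o_{t'}=o\}(v_{t'}-p_{t'})^+$, and $\mathbb 1_AZ\,\mathbb 1\{o_{t'}=o\}$ is $\mathcal F_{t'}$-measurable. By Lemma 2,
$$\mathbb E[(v_{t'}-p_{t'})^+\mid\mathcal F_{t'}]\le2^{-i}+\mathbb 1_{F_i}.$$
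The coalition owns at most $m$ rounds, and the recording coin is tossed after $A$ is determined. Hence
$$\mathbb E[\mathbb 1_AZW]\le m2^{-i}\,\mathbb E[\mathbb 1_A\kappa_{r_t}]+m\Pr[A\cap F_i].$$
The left side of (4) is at least $2m2^{-i}\,\mathbb E[\mathbb 1_A\kappa_{r_t}]$. It follows that
$$2^{-i}\,\mathbb E[\mathbb 1_A\kappa_{r_t}]\le\Pr[A\cap F_i].$$
Use $\kappa_{r_t}\ge1/(8Cm)$ and sum over the rational coalitions, whose events $A$ are disjoint. □

*Lemma 4:* (**All cells stay intact**). Let $\Gamma=8CmT2^J$. Then $\Pr[F_J]\le\Gamma^J8^{-k}$. If there is no irrational coalition, then $\Pr[F_J]=0$.

*Proof.* First, an update in round $t$ is valid whenever $\ell_t$ is at most the tracker's tolerance:

- For a down-update, $f_t=0$ and $q=p_t$, so $v_t\le q+\ell_t$.
- For an up-update with $f_t=1$, we have $v_t\ge p_t-\ell_t\ge q-\ell_t$.
- For an up-update with $p_t=0$, we have $v_t\ge0\ge q$.

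Let $H$ be the event that at least $k$ rounds of the irrational coalition are recorded. By (1), each round is recorded with probability at most $1/(8m)$ given $\mathcal F_t$. Successive conditioning and a union bound give
$$\Pr[H]\le\binom mk(8m)^{-k}\le8^{-k}.$$

Let $i<J$, and consider a cell $(r,j)$ of stage $i+1$. Its trackers are updated only when $r_t\in\{r,r+1\}$. If the owner of such a round is rational and $A_{t,i}$ fails, then
$$\ell_t\le2m\cdot\frac{2^{r+1}}{8Cm}\cdot2^{-i}=\frac{2^{-j}}C,$$
so the update is valid. Outside $H$, the irrational coalition affects fewer than $k$ trackers. Therefore
$$F_{i+1}\subseteq F_i\cup H\cup\bigcup_tA_{t,i}.$$
By Lemma 3,
$$\Pr[F_{i+1}]\le\Pr[H]+(1+8CmT2^i)\Pr[F_i]\le\Pr[H]+(\Gamma-1)\Pr[F_i].$$
Since $F_0=\emptyset$, induction gives $\Pr[F_J]\le\Gamma^J\Pr[H]$. Without an irrational coalition, $H$ is empty. □

### C. Regret Upper Bound of Thrift

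The next theorem uses the valuation model only through $v_t\in[0,1]$ and Definition 4.

*Theorem 2:* (**From trackers to equilibrium regret**). Run Thrift with $(2^{-j},2^{-j}/C,M_j)$-trackers, where $M_j+1\le D2^j+D'$ for $1\le j\le J$ and $D,D'\ge0$. Suppose that $8^k\ge T\Gamma^J$, or that there is no irrational coalition. Then in every equilibrium,
$$\mathrm{Reg}(T)\le1+\frac T{2^J}+k\Big[2^J\big(4DJ+4D'+32CmD\big)+8CmD'J^2\Big].\tag{5}$$

*Proof.* Every round has regret at most $1$. By Lemma 4, the event $F_J$ contributes at most $1$ to the expected regret.

Call round $t$ *quiet* if $r_t=0$ and either $f_t=1$ or $p_t=0$. A quiet round is open, and its regret is $v_t-p_t$. Outside $F_J$, the cell $(0,J)$ is intact, so this regret is at most $2^{-J}$.

It remains to count the other rounds. A round with $r_t\ge1$ produces an update with conditional probability $\pi_{r_t}$. A non-quiet round with $r_t=0$ does so with probability $\pi_0$, conditionally on the decision. Quiet rounds produce no update. The expected number of non-quiet rounds is therefore
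$$\mathbb E\sum_t\frac{\mathbb 1\{\text{round }t\text{ produces an update}\}}{\pi_{r_t}}.$$
A tracker in cell $(r,j)$ receives at most $M_j+1$ updates, valid or not, and only in rounds with $r_t\le r+1$. By (1), the sum is at most
$$k\sum_{j=1}^J(M_j+1)\sum_{r=0}^{J-j}(2^{r+1}+8Cm)\ \le\ k\sum_{j=1}^J(D2^j+D')\big(2^{J-j+2}+8Cm(J-j+1)\big).$$
The bound (5) follows from
$$\sum_j2^{-j}\le1,\qquad\sum_j2^j(J-j+1)\le4\cdot2^J,\qquad\sum_j(J-j+1)\le J^2.\qquad\square$$

*Theorem 3:* (**Regret upper bound for Thrift**). Run Thrift with Algorithm 1, $C=128n$, and
$$J=\max\Big\{1,\Big\lceil\log_2\frac{\sqrt{T/m}}{n\Lambda^2}\Big\rceil\Big\},\qquad k=\big\lceil\log_8(T\Gamma^J)\big\rceil.$$
In every market of Section III and every equilibrium,
$$\mathrm{Reg}(T)=O\big(n\Lambda^2\sqrt{mT}+n^3m\Lambda^5\big).$$
Each round takes $O(n^2\Lambda^4)$ arithmetic operations.

*Proof.* We have $J=O(\Lambda)$ and $\ln\Gamma=O(\Lambda)$, so $k=O(\Lambda^2)$. This gives the operation count. Theorem 1 gives $D=O(n\Lambda)$ and $D'=O(n^2\Lambda)$. Thus (5) is
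$$O\big(T2^{-J}+n^2m\Lambda^4\,2^J+n^3m\Lambda^5\big).$$
Substituting the value of $J$ proves the claim. □

*Corollary 1:* (**Known discount**). If the broker also knows $d$, then Thrift with ellipsoid trackers has regret $\tilde O(n\sqrt T+n^3m)$ in every equilibrium.

*Proof.* Absorb $d(t)$ into $x_t$. We put the shallow pricing of [2] into the form of Definition 4, with $z=\varepsilon/(128n)$. Keep an ellipsoid $\{g+Bu:\|u\|\le1\}$, initially the ball of radius $R+1$ about the origin. Let $\mu=x_t^\top g$, $a=B^\top x_t$ and $w=\|a\|$. The invariant is that the ellipsoid contains the ball of radius $z$ about $\theta^*$.

If $w\le\varepsilon/4$, be sure and quote as in Algorithm 1. Then $q+\varepsilon/2\le v_t\le q+\varepsilon$, so no down-update is valid. Such an update leaves the ellipsoid unchanged.

If $w>\varepsilon/4$, be unsure, quote $\min\{\mu,1\}$, and let $e=a/w$. After a valid up-update with $q<1$, every point of the small ball satisfies $u_e\ge-2z/w\ge-\beta$. After any other valid update, every such point satisfies $u_e\le\beta$. Lemma 1, applied with $s=1$ and direction $e$ or $-e$, gives a new ellipsoid that preserves the invariant. Its volume is at most $\exp(-3/(32n))$ times the old one.

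Hence $M=O(n^2\ln(2nR/\varepsilon))$. Apply Theorem 2 with $D=0$, $D'=O(n^2\Lambda)$, $k=O(\Lambda^2)$ and $2^J=\Theta(1+\sqrt T/n)$. □

### D. Regret Lower Bound

The lower bound applies the information-rent argument used in [10] to many successive coalitions. In each block, the broker must either lose sales when the value falls or reward a coalition that claims it has fallen.

*Theorem 4:* (**Lower bound**). For all $1\le m\le T$, there is a market with $n=R=1$ and no irrational coalition in which every mechanism has
$$\mathrm{Reg}(T)\ge\frac{\sqrt{mT}}{26}$$
in every equilibrium. This holds even if the broker knows the distribution of $\omega$ and the owner of every round.

*Proof.* Let $N=\lfloor T/m\rfloor\ge T/(2m)$ and $\delta=1/(4\sqrt N)$. Take $x_t=\theta^*=1$. Split the first $Nm$ rounds into $N$ consecutive blocks of length $m$, and give block $b$ to coalition $b$. Any remaining rounds have value $0$ and belong to one further coalition.

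Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $\delta$. The discount in block $b$ is
$$h_b=\Big(1-\delta\sum_{b'\le b}\xi_{b'}\Big)^+,\qquad h_0=1.$$
Coalition $b$ learns $\xi_1,\dots,\xi_b$ when its block begins, and it learns nothing about the later variables. Since $\mathbb E[1-h_{b-1}]\le N\delta^2=1/16$, Markov's inequality gives $\Pr[h_{b-1}\ge1/2]\ge7/8$.

The regret on a coalition's rounds is at least its utility. Its expected utility is nonnegative given any realization of its signals, because it can refuse every price.

Condition on values of $\xi_1,\dots,\xi_{b-1}$ for which $h=h_{b-1}\ge1/2$. The play before block $b$, including the broker's state, is independent of $\xi_b$. Let $Q$ and $P$ be the expected number of purchases and the expected payment in the block when $\xi_b=1$.

If $\xi_b=1$, the value is $h-\delta\ge1/4$. Nonnegative utility gives $P\le(h-\delta)Q$. The expected regret of the block is then
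$$(h-\delta)m-P\ge\frac{m-Q}4.$$

If $\xi_b=0$, the coalition can behave exactly as it would for $\xi_b=1$, and obtain $hQ-P\ge\delta Q$. Its equilibrium utility, and hence the expected regret of the block, is at least $\delta Q$.

Averaging over $\xi_b$, the block has expected regret at least
$$\delta\,\frac{m-Q}4+(1-\delta)\,\delta Q\ge\frac{\delta m}4.$$
All other cases contribute nonnegative expected regret. Summing over the blocks gives
$$\mathrm{Reg}(T)\ge\frac78\cdot\frac{N\delta m}4=\frac{7m\sqrt N}{128}\ge\frac{\sqrt{mT}}{26}.\qquad\square$$

Padding with zero features extends the bound to every $n$.

*Corollary 2:* (**Threshold for learning**). Fix $n$ and $R$, and suppose that all coalitions are rational. Some mechanism has regret $o(T)$ in every market and every equilibrium if and only if $m=o(T)$.

*Proof.* Theorem 4 gives necessity. For sufficiency, use Theorem 2 with $k=1$ and $J=\lceil\frac12\log_2(2T/m)\rceil$. By Theorem 1, $D,D'=O(J)$. Then (5) is $O(\sqrt{mT}\ln^2(2T/m))$, which is $o(T)$ when $m=o(T)$. □

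## VII. Conclusion

In this paper, we studied query pricing with noiseless linear valuations and an unknown time discount, against anonymous and patient coalitions of at most $m$ rounds each. When the broker knows $m$ and commits, and decisions are private, the optimal worst-equilibrium regret is $\sqrt{mT}$ up to logarithmic factors and a polynomial in the dimension. Thrift attains this rate by capping the expected surplus of every round and tightening the cap one scale at a time. The exact dependence on $n$ remains open, as do the cases of unknown $m$, noisy valuations and publicly visible decisions.
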